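# Fixed Effects in Models with Nonignorable Missing Data: A Rank Threshold for Identification and Efficient Estimation under the Logistic Link

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies nonignorable missing data when each of $N$ units has $m$ outcomes and the response probability contains a unit effect that may depend arbitrarily on outcomes and covariates. Responses are conditionally independent, the link $F$ is known and analytic, and all variables are bounded. We define a rank $d(F)$, which is finite exactly when the odds $(1-F)/F$ are an exponential polynomial. It equals 2 for the logit and is infinite for the probit.

Consider latent distributions whose density is bounded away from zero and infinity. If $m<d(F)$ and response depends on the outcome, the response parameter is not identified at any of them, even locally. If $m\ge d(F)$ and the index is a nonzero multiple of the outcome, one binary covariate gives identification and $\sqrt N$-consistency on an open dense set of them.

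For the logistic link and a general linear index, we find all moment restrictions that are free of the unit effect. Under an identification condition, a GMM estimator attains the semiparametric efficiency bound. The outcome mean is not point identified at these distributions for any $m$. Under uniform boundedness and identification conditions, of order $\log N$ outcomes per unit are necessary and sufficient to estimate it at rate $\sqrt N$. If $m/\log N\to\infty$, an explicit weighting estimator is first-order equivalent to the complete-data mean.

## 1 Introduction

When the chance of recording an outcome depends on the outcome itself, the observed data do not determine the population distribution without further restrictions. A common remedy is to specify the response probability up to a finite-dimensional parameter and to leave the outcome distribution free (Rotnitzky and Robins, 1997; Wang, Shao and Kim, 2014). Morikawa and Kim (2021) found the efficiency bound of that model. Ai, Linton and Zhang (2018), hereafter ALZ, recast it as a conditional moment restriction and attained the bound by the generalized method of moments (GMM).

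The weak point, as ALZ note in their conclusion, is the response model. They suggest relaxing it to a partially linear index. In a cross section, the nonparametric part of such an index is estimated by smoothing (Kim and Yu, 2011; Shao and Wang, 2016), and it can reflect only recorded characteristics.

One of ALZ's examples shows why this may not be enough. In a daily telephone study of sleep and pain, a patient answers less often on painful days. Some patients are also harder to reach on every day, for unrecorded reasons that are related to their health. Households, interviewers and survey clusters raise the same issue. We therefore consider the model

$$
\mathbb P(T_t=1\mid X,A,Y_1,\dots,Y_m)=F\{A+\gamma_0^\top v_t(X,Y_t)\},\qquad t=1,\dots,m. \tag{1}
$$

Here $Y_t$ is seen only if $T_t=1$, the covariate $X$ is always seen, and the unit effect $A$ is never seen. The joint distribution of $(X,A,Y_1,\dots,Y_m)$ is unrestricted. Thus $A$ absorbs any additive contribution of unit-level characteristics, observed or not, with no condition on dimension or smoothness.

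We know of no earlier identification result for (1) with both an unrestricted $A$ and dependence on the missing value.

- Wu and Carroll (1988), Little (1995) and Mislevy and Wu (1996) use latent effects within parametric models.
- Skinner and D'Arrigo (2011) remove cluster effects by conditional logistic regression, but response does not depend on the missing value given the effect and the covariates.
- Kyriazidou (1997) estimates regression slopes under selection with fixed effects, by kernel weighting and at a rate slower than $\sqrt N$.
- Shadow-variable methods (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023) and the self-censoring model of Li, Miao, Shpitser and Tchetgen Tchetgen (2023) rest on exclusion restrictions. These generally fail when $A$ is correlated with the shadow variable or with the other outcomes.

If $Y_t$ were always observed, (1) would be a binary choice panel. Rasch (1960) removed $A$ from the logit by conditioning, and Chamberlain (2010) showed that the logit is special when $m=2$. Johnson (2004) and Davezies, D'Haultfœuille and Mugnier (2023) used determinants to handle some other links when $m\ge3$. These are instances of functional differencing (Bonhomme, 2012). In (1), however, a regressor is missing exactly when $T_t=0$, so even Rasch's conditional likelihood cannot be computed.

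We obtain three results.

1. **Which links identify.** A single number $d(F)$ is the threshold. With fewer than $d(F)$ outcomes per unit, a nonignorable mechanism is not locally identified at any latent distribution with a bounded density bounded away from zero. For the probit this holds for every $m$. With at least $d(F)$ outcomes, an explicit determinant removes $A$. Given a discrete instrument or one further outcome, it generically identifies a nonzero coefficient in the index $\beta Y_t$ and, for the logit, a general index.
2. **Efficiency.** For the logit we describe all moment restrictions free of $A$, for every $m$. Under the identification condition, GMM based on them is semiparametrically efficient.
3. **The population mean.** For the logit, with $\gamma_0$ identified, the mean has an identified set of positive width that shrinks exponentially in $m$. Under uniform conditions, $\sqrt N$-consistency requires $m$ of order $\log N$, and this order is enough.

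Section 2 sets up the model and the estimators, and Section 3 treats identification. Section 4 gives the large sample theory and a variance estimator. Section 5 studies the population mean, and Section 6 concludes. Proofs are in the Appendix.

## 2 Basic Framework and Estimation

Let $m\ge2$, $Y=(Y_1,\dots,Y_m)$ and $\xi=(X,A,Y)$. We call $t$ an occasion. Put $W_t=Y_t$ if $T_t=1$ and $W_t=*$ otherwise. The data are $N$ independent copies of $(X,W)$, and $\mathbb E_N$ denotes their sample average.

**Assumption 2.1.**

(i) $X$ takes values in a compact metric space $\mathcal X$. The variables $A$ and $Y_t$ take values in compact intervals $\mathcal A$ and $\mathcal Y$ of positive length.

(ii) Given $\xi$, the indicators $T_1,\dots,T_m$ are independent, with probabilities $\pi_t$ given by (1).

(iii) $F:\mathbb R\to(0,1)$ is known, strictly increasing and real analytic. The functions $v_t:\mathcal X\times\mathcal Y\to\mathbb R^p$ are known and continuous.

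(iv) $\gamma_0$ is an interior point of a compact set $\Gamma\subset\mathbb R^p$.

The law $G$ of $\xi$ is unknown. We write $P_{\gamma,G}$ for the law of $(X,W)$. We say that $\gamma_0$ is *identified at* $G$ if $P_{\gamma,G'}=P_{\gamma_0,G}$, for $\gamma\in\Gamma$ and any $G'$, implies $\gamma=\gamma_0$.

Fix a probability measure $\nu_X$ with support $\mathcal X$. Let $\nu_A$ and $\nu$ be the uniform distributions on $\mathcal A$ and $\mathcal Y$, and put $\mu=\nu_X\otimes\nu_A\otimes\nu^m$. We call $G$ *diffuse* if it has a density $g$ with respect to $\mu$ that is bounded away from zero and infinity. Diffuse laws carry the topology of uniform convergence of densities.

### 2.1 Removing the unit effect

Let $O=(1-F)/F$ be the odds of nonresponse. The residual used by ALZ, evaluated at a trial value $a$ of the unit effect, is

$$
\rho_t(a,\gamma)=1-\frac{T_t}{F\{a+\gamma^\top v_t(X,Y_t)\}}=(1-T_t)-T_t\,O\{a+\gamma^\top v_t(X,Y_t)\}.
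$$

It is observable, and it depends on $a$ linearly through the pair $(1,O(a+\cdot))$.

**Definition 1.** The *rank* $d(F)$ is the dimension of the linear span of $\{(1,O(a+\cdot)):a\in\mathbb R\}$ in $\mathbb R\times C(\mathbb R)$.

An *exponential polynomial* is a finite sum $\sum_\lambda p_\lambda(u)e^{\lambda u}$ with polynomials $p_\lambda$ and complex $\lambda$. Lemma 1 in the Appendix shows that $d(F)$ is finite exactly when $O$ has this form. In that case $d(F)=1+\dim\operatorname{span}\{O',O'',\dots\}$. For example:

- The logit has $O(u)=e^{-u}$ and rank 2.
- If $O(u)=c_0+\sum_{k=1}^rc_ke^{-\lambda_ku}$, with $c_0\ge0$, $c_k>0$ and distinct $\lambda_k>0$, the rank is $r+1$.
- The probit has infinite rank, because its odds grow faster than any exponential as $u\to-\infty$.
- The complementary log-log link has infinite rank, because its odds have complex poles.

Suppose $d=d(F)\le m$. By Lemma 1 we can choose $a_1,\dots,a_d\in\mathcal A$ whose pairs $(1,O(a_j+\cdot))$ form a basis. For a set $I$ of $d$ occasions, define

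$$
\Delta_I(\gamma)=\det\big[\rho_t(a_j,\gamma)\big]_{j\le d,\ t\in I}.
$$

The columns are independent given $\xi$. Writing $v_t$ for $v_t(X,Y_t)$, we obtain

$$
\mathbb E[\Delta_I(\gamma)\mid\xi]=\Big(\prod_{t\in I}\pi_t\Big)\det\big[O(A+\gamma_0^\top v_t)-O(a_j+\gamma^\top v_t)\big]_{j\le d,\ t\in I}. \tag{2}
$$

There are coefficients $c_j(A)$ with $\sum_jc_j(A)=1$ and $O(A+\cdot)=\sum_jc_j(A)O(a_j+\cdot)$. At $\gamma=\gamma_0$ they give a linear relation among the rows in (2). Hence, under every $G$,

$$
\mathbb E[\Delta_I(\gamma_0)\mid\xi]=0. \tag{3}
$$

This is quasi-differencing in the sense of Chamberlain (1992), applied to the inverse-probability residual. For the logit, put $\omega_t(\gamma)=\exp\{-\gamma^\top v_t(X,Y_t)\}$. Then $\Delta_{\{s,t\}}(\gamma)$ is a nonzero constant times

$$
T_s(1-T_t)\,\omega_s(\gamma)-T_t(1-T_s)\,\omega_t(\gamma). \tag{4}
$$

Each term of (4) uses only the outcome that was observed.

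**Assumption 2.2.** We have $d(F)\le m$. If $d(F)=m$, then $X=(X^\circ,S)$ and $\nu_X$ is a product measure, where $S$ enters no $v_t$ and takes finitely many values, at least $p+1$ of them.

For each $I$ we form instruments $\iota_0,\dots,\iota_p$ as follows.

- If $m>d$, choose an occasion $l\notin I$ and disjoint intervals $B_0,\dots,B_p\subset\mathcal Y$ of positive length. Put $\iota_k=T_l1\{Y_l\in B_k\}$.
- If $m=d$, use the indicators of $p+1$ values of $S$.

Let $h(\gamma)$ stack the products $\Delta_I(\gamma)\iota_k$ over $I$ and $k$. By (3) and conditional independence, $\mathbb E[h(\gamma_0)\mid\xi]=0$. Our identification condition is that, for some $c>0$,

$$
|\mathbb E\,h(\gamma)|\ge c\,|\gamma-\gamma_0|\quad\text{for all }\gamma\in\Gamma. \tag{ID}
$$

Equivalently, $\gamma_0$ is the only root in $\Gamma$ and the Jacobian there has rank $p$. Theorem 2 gives conditions under which (ID) holds generically.

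### 2.2 Moment restrictions for the logistic link

Let $\mathcal R=\{t:T_t=1\}$ and define the observable vector

$$
V=\sum_{t=1}^mT_t\,v_t(X,Y_t).
$$

For a function $f(X,W)$, write $f_R(x,y_R)$ for its restriction to the response pattern $\mathcal R=R$. Let $\bar\nu=\nu+\delta_*$, and put

$$
\mathcal F=\Big\{f\in L^2(\nu_X\otimes\bar\nu^m):\ \sum_{|R|=k}f_R(x,y_R)=0\ \text{a.e. for each }k=0,\dots,m\Big\}.
$$

This space involves neither $\gamma$ nor $G$. Theorem 3 shows that the moment functions of the logistic model are exactly $f\,e^{-\gamma_0^\top V}$ with $f\in\mathcal F$.

The space has an explicit spanning set. Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis of $L^2(\nu)$ consisting of bounded functions. Let $\chi_1,\chi_2,\dots$ be bounded functions with dense span in $L^2(\nu_X)$. Consider

$$
\chi_l(X)\prod_{t\in B}\phi_{j_t}(Y_t)\,\big[1\{\mathcal R=R\}-1\{\mathcal R=R'\}\big],\qquad |R|=|R'|,\quad B\subset R\cap R',\quad j_t\ge1. \tag{5}
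$$

**Assumption 2.3.** The vector $f^K$ consists of $K$ bounded, linearly independent elements of $\mathcal F$. The spans of the $f^K$ are nested and have dense union in $\mathcal F$. With $\zeta_K=\sup|(\mathbb E f^Kf^{K\top})^{-1/2}f^K|$, we have $K\to\infty$ and $K\zeta_K^2/N\to0$.

The rate condition can always be met by letting $K$ grow slowly. Put $h_K(\gamma)=f^Ke^{-\gamma^\top V}$. Estimation has two steps.

**Step I** (any link of rank at most $m$). Compute

$$
\check\gamma=\arg\min_{\gamma\in\Gamma}|\mathbb E_Nh(\gamma)|.
$$

**Step II** (logistic link). Compute $\hat B=-\mathbb E_N[h_K(\check\gamma)V^\top]$ and $\hat D=\mathbb E_N[h_K(\check\gamma)h_K(\check\gamma)^\top]$. Then put

$$
\hat{\mathcal I}=\hat B^\top\hat D^{-1}\hat B,\qquad \hat\gamma=\check\gamma-\hat{\mathcal I}^{-1}\hat B^\top\hat D^{-1}\mathbb E_Nh_K(\check\gamma).
$$

Neither step estimates a unit effect or an outcome density.

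## 3 Identification

We first show that nothing can replace (3) when $m<d(F)$. Densities of $(X,W)$ are taken with respect to $\nu_X\otimes\bar\nu^m$.

**Theorem 1.** *Under Assumption 2.1, suppose that $m<d(F)$ and that $y\mapsto\gamma_0^\top v_t(x,y)$ is nonconstant for every $x$ and $t$. Let $G$ be diffuse. There is $\varepsilon>0$ with the following property. If $|\gamma-\gamma_0|<\varepsilon$, and $P$ is any probability law whose density is uniformly within $\varepsilon$ of that of $P_{\gamma_0,G}$, then $P=P_{\gamma,G'}$ for some diffuse $G'$.*

Taking $P=P_{\gamma_0,G}$ shows that the identified set contains a ball around $\gamma_0$. No component of $\gamma_0$ is identified, whatever instruments $X$ contains. The model also has no local testable implication.

The next result is the converse.

**Theorem 2.** *Under Assumptions 2.1–2.2, suppose that one of the following holds:*

*(a) $p=1$, $v_t(x,y)=y$ and $0\notin\Gamma$;*

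*(b) $F$ is logistic and the vectors $v_s(x,y)-v_t(x,y')$, over $s\ne t$, $x\in\mathcal X$ and $y,y'\in\mathcal Y$, span $\mathbb R^p$.*

*Then (ID) holds on an open dense set of diffuse laws. At any law satisfying (ID), diffuse or not, $\gamma_0$ is identified and $\sqrt N(\check\gamma-\gamma_0)$ is asymptotically normal with mean zero.*

**Corollary 1.** *Under Assumption 2.1, let the response probability be $F(A+\beta_0Y_t)$, let $0\notin\Gamma$, and let $X$ be binary. If $m<d(F)$, then $\beta_0$ is identified at no diffuse law. If $m\ge d(F)$, it is identified and $\sqrt N$-estimable on an open dense set of diffuse laws. In particular, some finite $m$ permits identification at a diffuse law if and only if $(1-F)/F$ is an exponential polynomial.*

For the logit with $m\ge3$, Theorem 2 needs no covariate at all. It does need the word "generic". If $v_t=y$ and the outcomes are exchangeable given $(X,A)$, antisymmetry of the determinant gives $\mathbb Eh(\gamma)=0$ for every $\gamma$. The information in $h$ comes from asymmetries between occasions.

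The threshold differs from that of ordinary binary panels. Davezies, D'Haultfœuille and Mugnier (2023) obtain moment restrictions when either $O$ or $1/O$ is a positive sum of exponentials. If $1/O$ is such a sum with at least two distinct exponents, it has complex zeros. Then $d(F)=\infty$, and Theorem 1 applies for every $m$.

## 4 Asymptotic Theory and Variance Estimation

In this section $F$ is logistic and $m$ is fixed. Put $P=P_{\gamma_0,G}$ and

$$
\mathcal H=\{\varphi\in L^2(P):\mathbb E[\varphi\mid\xi]=0\}.
$$

**Theorem 3.** *Under Assumption 2.1, with $F$ logistic and $G$ diffuse:*

*(i) $\mathcal H=\{fe^{-\gamma_0^\top V}:f\in\mathcal F\}$, and the functions (5) have dense span in $\mathcal F$;*

*(ii) in the model with $G$ unrestricted, the efficient score $S_{\rm eff}$ for $\gamma_0$ is the componentwise $L^2(P)$ projection of $V$ on $\mathcal H$.*

Write $\mathcal I=\mathbb E[S_{\rm eff}S_{\rm eff}^\top]$. The next result shows that Step II attains the bound $\mathcal I^{-1}$ and supplies standard errors.

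**Theorem 4.** *Under Assumptions 2.1–2.3, with $F$ logistic, $G$ diffuse and (ID), the matrix $\mathcal I$ is nonsingular and*

$$
\sqrt N(\hat\gamma-\gamma_0)=\mathcal I^{-1}\sqrt N\,\mathbb E_NS_{\rm eff}+o_p(1)\ \to\ N(0,\mathcal I^{-1})\quad\text{in distribution}.
$$

*Moreover, $\hat{\mathcal I}\to\mathcal I$ in probability.*

In the telephone study, the investigator wants the within-patient effect of sleep on pain. Three occasions can be enough for this, because one occasion can supply the weights for the other two. For $t=2,3$, put

$$
\kappa_t(\gamma)=T_t\{T_1\omega_1(\gamma)+(1-T_1)\omega_t(\gamma)\}.
$$

**Proposition 1.** *Under Assumption 2.1, with $F$ logistic, $m\ge3$ and (ID), let $X_2$ and $X_3$ be bounded vector functions of $X$. Suppose that $\mathbb E[(X_3-X_2)(X_3-X_2)^\top]$ is nonsingular and*

$$
\mathbb E[Y_3-Y_2-\alpha_0^\top(X_3-X_2)\mid X,A,Y_1]=0.
$$

*Then the solution $\hat\alpha$ of the linear equations*

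$$
\mathbb E_N\big[(X_3-X_2)\{\kappa_3(\check\gamma)(Y_3-\alpha^\top X_3)-\kappa_2(\check\gamma)(Y_2-\alpha^\top X_2)\}\big]=0
$$

*is $\sqrt N$-consistent for $\alpha_0$ and asymptotically normal.*

The differenced restriction allows a second, arbitrary fixed effect in the outcome equation.

## 5 The Population Mean and the Number of Occasions

We now turn to the analogue of ALZ's parameter of interest and its infeasible complete-data estimator,

$$
\theta_0=\theta(G)=\mathbb E\Big[\frac1m\sum_{t=1}^mU(Y_t)\Big],\qquad \bar\theta=\mathbb E_N\Big[\frac1m\sum_{t=1}^mU(Y_t)\Big].
$$

Here $m$ and $G$ may change with $N$.

**Assumption 5.1.** $F$ is logistic. The known function $U$ is bounded, measurable and not $\nu$-a.e. constant. The sets $\mathcal A,\mathcal Y,\Gamma$, the function $U$ and a common bound on the $|v_t|$ do not depend on $m$ or $N$.

**Theorem 5.** *Under Assumptions 2.1 and 5.1, fix $c_0\in(0,1]$. There are constants $c,C>0$, independent of $m$, such that:*

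*(i) if $P_{\gamma_0,G}=P_{\gamma_0,G'}$, then $|\theta(G)-\theta(G')|\le Ce^{-cm}$;*

*(ii) if $G$ is diffuse with $g\ge c_0^m$, there are diffuse laws $G_+$ and $G_-$ with $P_{\gamma_0,G_\pm}=P_{\gamma_0,G}$ and $|\theta(G_+)-\theta(G_-)|\ge e^{-Cm}$.*

For fixed $m$, every diffuse law satisfies the hypothesis of (ii) for some $c_0$. So $\theta_0$ is not identified at any diffuse law, even if $\gamma_0$ is known.

We next construct an estimator whose bias is exponentially small in $m$. With $Z=e^{-A}$, the true weight is $1/\pi_t=1+Z\omega_t(\gamma_0)$. Let $\bar\omega$ be a fixed upper bound on all $\omega_t(\gamma)$, $\gamma\in\Gamma$, and choose $0<\tau\le1/\bar\omega$. We estimate $Z$ from the occasions other than $t$ by

$$
\hat Z_t(\gamma)=\tau\sum_{l\ne t}(1-T_l)\prod_{j<l,\ j\ne t}\{1-\tau T_j\omega_j(\gamma)\}.
$$

This adapts the geometric series used to estimate reciprocals in Monte Carlo work (Booth, 2007). Define

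$$
\psi(\gamma)=\frac1m\sum_{t=1}^mT_tU(Y_t)\{1+\hat Z_t(\gamma)\omega_t(\gamma)\}.
$$

To estimate $\gamma_0$, form $\lfloor m/3\rfloor$ disjoint blocks of three consecutive occasions. Compute the vector $h$ of Section 2.1 within each block, with fixed $a_1,a_2$ and $B_k$, and let $\bar h$ be the average over blocks. Put

$$
\tilde\gamma=\arg\min_{\gamma\in\Gamma}|\mathbb E_N\bar h(\gamma)|,\qquad \hat\theta=\mathbb E_N\psi(\tilde\gamma).
$$

**Assumption 5.2.** We have $m\ge3$, and (ID) holds for $\bar h$ with a constant independent of $m$ and $N$.

For example, let $v_t=y$ and suppose that every block has, jointly with $(X,A)$, one fixed law from the open dense set of Theorem 2. Then Assumption 5.2 holds. If the blocks are also independent given $(X,A)$, and any leftover outcomes are independent and uniform, then $g\ge c_0^m$ for some $c_0>0$.

**Theorem 6.** *Under Assumptions 2.1, 5.1 and 5.2, there is $c>0$ such that, along any sequence of $m$, $\tau$ and $G$,*

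$$
\hat\theta-\bar\theta=O_p\Big(e^{-c\tau m}+\sqrt{\frac{\tau+1/m}{N}}\Big).
$$

*In particular:*

*(i) if $\tau=1/\bar\omega$ and $m\ge(\bar\omega/2c)\log N$, then $\hat\theta-\theta_0=O_p(N^{-1/2})$;*

*(ii) if $m/\log N\to\infty$ and $\tau=\min\{1/\bar\omega,\sqrt{(\log N)/m}\}$, then $\sqrt N(\hat\theta-\bar\theta)\to0$ in probability.*

Apart from Assumption 5.2, the theorem places no restriction on the dependence among the outcomes.

The order $\log N$ in (i) cannot be reduced. The laws $G_\pm$ of Theorem 5 generate the same data as $G$, so they satisfy Assumption 5.2 whenever $G$ does. Under one of them, any estimator errs by at least $e^{-Cm}/2$ with probability at least $1/2$. If $m\le c_1\log N$ with $c_1<1/(2C)$, this error is of larger order than $N^{-1/2}$.

## 6 Discussion

With repeated outcomes, the unit-level part of a nonignorable response model can be left unspecified. The choice of link, often regarded as a matter of convenience, then decides identification. At diffuse laws, two occasions can suffice for the logit, while no finite number suffices for the probit.

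The logistic estimator is nevertheless stable under small errors in the link. Fix $m$ and a law satisfying (ID). Changing the true link by $\varepsilon$ in the supremum norm changes $\mathbb Eh(\gamma)$ by $O(\varepsilon)$, uniformly in $\gamma$. By (ID), every population minimizer in Step I is then within $O(\varepsilon)$ of $\gamma_0$.

Several questions remain. Theorem 1 does not cover outcomes with finite support or ignorable response. The efficiency bound is derived only for the logit. The constants in the two exponents of Theorem 5 do not match. Finally, conditional independence excludes state dependence in response, and therefore permanent dropout.

## 7 Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 7.1 The rank of a link

Let $\mathcal E=\operatorname{span}\{O(a+\cdot)-O(a'+\cdot):a,a'\in\mathbb R\}$.

**Lemma 1.** *The dimension in Definition 1 is unchanged if $a$ is restricted to an interval of positive length, and $d(F)=1+\dim\mathcal E$. It is finite if and only if $O$ is an exponential polynomial. In that case $\mathcal E=\operatorname{span}\{O',O'',\dots\}$.*

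*Proof.* View each pair as a function on $\{*\}\cup\mathbb R$. Suppose the span over an interval is finite-dimensional and omits some pair $(1,O(a'+\cdot))$. Then a finite combination of point evaluations annihilates that span but not the omitted pair. Applied to $(1,O(a+\cdot))$, it gives an analytic function of $a$ that vanishes on an interval but not at $a'$. This is impossible, which proves the first claim.

The elements of the span with first coordinate zero form $\{0\}\times\mathcal E$. Hence $d(F)=1+\dim\mathcal E$.

The space $\mathcal E$ is translation invariant. If it is finite-dimensional, it is closed under pointwise limits. It then contains $O'$ and is closed under differentiation. So $O$ solves a linear differential equation with constant coefficients and is an exponential polynomial.

Conversely, if $O$ is an exponential polynomial, $\operatorname{span}\{O',O'',\dots\}$ is finite-dimensional. By Taylor's series it contains every $O(a+\cdot)-O$. ∎

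### 7.2 Proof of Theorem 1

For bounded $b(x,a,y)$, and a record $w$ with response set $R$ and observed values $y_R$, define

$$
(\mathcal K_\gamma b)(x,w)=\int\prod_{t\in R}\pi_t\prod_{t\notin R}(1-\pi_t)\,b(x,a,y)\prod_{t\notin R}\nu(dy_t)\,\nu_A(da),
$$

where $\pi_t=F\{a+\gamma^\top v_t(x,y_t)\}$. The density of $P_{\gamma,G}$ is $\mathcal K_\gamma g$, and $\mathcal K_\gamma$ preserves total integrals. We construct a right inverse of $\mathcal K_\gamma$ that is bounded in the supremum norm, uniformly for $\gamma$ near $\gamma_0$.

*Step 1: dual functions.* Since $d(F)\ge m+1$, Lemma 1 gives interior points $a_0,\dots,a_m$ of $\mathcal A$ whose pairs $(1,O(a_j+\cdot))$ are linearly independent. Choose $\eta>0$ with $[a_j,a_j+\eta]\subset\mathcal A$ for all $j$. For $u\in[0,\eta]$, define functions on $\mathcal Y\cup\{*\}$ by

$$
r_{jt}(*)=1,\qquad r_{jt}(y)=-O\{a_j+u+\gamma^\top v_t(x,y)\}.
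$$

At $\gamma=\gamma_0$, and for each $(u,x,t)$, the functions $r_{0t},\dots,r_{mt}$ are linearly independent in $L^2(\bar\nu)$. Indeed, the range of $\gamma_0^\top v_t(x,\cdot)$ is an interval of positive length. A vanishing combination therefore has $\sum_jc_j=0$ and $\sum_jc_jO(a_j+\cdot)=0$ on an interval, hence on $\mathbb R$.

The Gram determinant is continuous in $(u,x,\gamma)$. By compactness it is bounded away from zero for all $u$ and $x$ and all $\gamma$ in a closed ball around $\gamma_0$. Inverting the Gram matrix gives uniformly bounded functions $e_{jt}$, continuous in all arguments, with

$$
\int r_{jt}e_{kt}\,d\bar\nu=1\{j=k\}.
$$

*Step 2: a decomposition.* Fix $(u,x,\gamma)$. For a bounded function $\varphi$ of $w$, put

$$
(\Pi_{jt}\varphi)(w)=e_{jt}(w_t)\int r_{jt}(w')\,\varphi(w_1,\dots,w_{t-1},w',w_{t+1},\dots,w_m)\,\bar\nu(dw').
$$

Operators with different $t$ commute by Fubini's theorem, and $\Pi_{jt}\Pi_{kt}=1\{j=k\}\Pi_{jt}$. So all of them commute. Let $Q_j=\prod_{t=1}^m(1-\Pi_{jt})$. We claim that

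$$
\prod_{j=0}^m(1-Q_j)=0. \tag{6}
$$

Each $1-Q_j$ is a signed sum of nonempty products of $\Pi_{j1},\dots,\Pi_{jm}$. Every term in the expansion of (6) thus contains a factor $\Pi_{j,t(j)}$ for each of the $m+1$ values of $j$. There are only $m$ occasions, so $t(j)=t(k)$ for some $j\ne k$. The term is therefore zero.

By (6) and telescoping,

$$
\varphi=\sum_{j=0}^m\varphi_j,\qquad \varphi_j=Q_j\prod_{k<j}(1-Q_k)\,\varphi,\qquad \|\varphi_j\|_\infty\le C\|\varphi\|_\infty.
$$

For every $t$ we have $\Pi_{jt}\varphi_j=0$ and $e_{jt}\neq0$. Hence, with the displayed argument in position $t$,

$$
\varphi_j(\dots,*,\dots)=\int O\{a_j+u+\gamma^\top v_t(x,y)\}\,\varphi_j(\dots,y,\dots)\,\nu(dy). \tag{7}
$$

*Step 3: the right inverse.* Given a bounded measurable $\varphi(x,w)$, apply Step 2 for each $(u,x)$. For a complete record $y\in\mathcal Y^m$, put

$$
b_j(u,x,y)=\frac{\varphi_j(y)}{\prod_t\pi_t},
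$$

with $\pi_t$ evaluated at $a=a_j+u$. Applying (7) once for each $t\notin R$ gives

$$
\int\prod_{t\in R}\pi_t\prod_{t\notin R}(1-\pi_t)\,b_j(u,x,y)\prod_{t\notin R}\nu(dy_t)=\varphi_j(w).
$$

Let $|\mathcal A|$ be the length of $\mathcal A$, and define the measurable function

$$
b(x,a,y)=\frac{|\mathcal A|}{\eta}\sum_{j=0}^m1\{a_j\le a\le a_j+\eta\}\,b_j(a-a_j,x,y).
$$

Then $\mathcal K_\gamma b=\eta^{-1}\int_0^\eta\sum_j\varphi_j\,du=\varphi$ and $\|b\|_\infty\le C\|\varphi\|_\infty$.

*Step 4: positivity.* Let $q$ be the density of $P$, and take $\varphi=q-\mathcal K_\gamma g$. Then $\|\varphi\|_\infty\le\varepsilon+C|\gamma-\gamma_0|\le C\varepsilon$. For small $\varepsilon$, the function $g'=g+b$ is bounded and is at least $\frac12\inf g$. It satisfies $\mathcal K_\gamma g'=q$, so it integrates to one. ∎

### 7.3 Proof of Theorem 2

Let $\Theta=\{(r,u):r\ge0,\ |u|=1,\ \gamma_0+ru\in\Gamma\}$. For $\vartheta=(r,u)\in\Theta$, define

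$$
M(\vartheta,\xi)=\int_0^1\mathbb E[\nabla_\gamma h(\gamma_0+sru)\mid\xi]\,u\,ds.
$$

For $r>0$ this equals $\mathbb E[h(\gamma_0+ru)\mid\xi]/r$. The function $M$ does not depend on $G$. It is bounded, and it is Lipschitz in $\vartheta$ uniformly in $\xi$. Since $\Theta$ is compact, (ID) is equivalent to

$$
\int M(\vartheta,\xi)\,g(\xi)\,d\mu\ne0\quad\text{for all }\vartheta\in\Theta. \tag{8}
$$

This is an open condition on $g$. It remains to prove density.

*Step 1: for each $\vartheta$, at least $p+1$ components of $M(\vartheta,\cdot)$ are linearly independent in $L^2(\mu)$.*

It suffices to find a set $I$ for which (2) is not identically zero when $r>0$, or for which its derivative in direction $u$ at $\gamma_0$ is not identically zero when $r=0$. This function is continuous, so it is then nonzero on a set of positive measure. It does not involve the variable $S$ or $Y_l$ that defines the instruments. Multiplying it by $\mathbb E[\iota_k\mid\xi]$, $k=0,\dots,p$, gives $p+1$ nonzero functions with disjoint supports.

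*Case (b).* At $\gamma=\gamma_0+ru$, the conditional mean of (4) is

$$
\pi_s\pi_te^{-A}\omega_s(\gamma_0)\omega_t(\gamma_0)\,\big(e^{-ru^\top v_s}-e^{-ru^\top v_t}\big).
$$

Wherever $u^\top(v_s-v_t)\ne0$, this is nonzero for $r>0$ and has nonzero derivative at $r=0$. The spanning condition supplies such a pair and point.

*Case (a).* Write $\beta$ for $\gamma$ and take $I=\{1,\dots,d\}$. We use the fact that $\det[\varphi_j(y_t)]$ vanishes identically only if the functions $\varphi_j$ are linearly dependent.

Write $O(s)=\sum_{\lambda\in\Lambda}p_\lambda(s)e^{\lambda s}$ with all $p_\lambda\neq0$. Since $O$ is bounded on $[0,\infty)$, every $\lambda$ has nonpositive real part, and $p_\lambda$ is constant when that real part is zero. If all real parts were zero, $O$ would be almost periodic and could not be strictly decreasing. Hence $\ell=\min_{\lambda\in\Lambda}\operatorname{Re}\lambda<0$.

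Suppose (2) vanishes identically at some $\beta\in\Gamma$. Fix $a\in\mathcal A$. There is a nontrivial relation

$$
\sum_jc_j\{O(a+\beta_0y)-O(a_j+\beta y)\}=0
$$

on $\mathcal Y$, and hence on $\mathbb R$. Since $\beta\neq0$, the case $\sum_jc_j=0$ contradicts the choice of the $a_j$. So $O(a+\beta_0y)$ is a linear combination of the functions $O(a_j+\beta y)$.

Comparing exponents gives $\beta_0\Lambda\subset\beta\Lambda$. These finite sets have the same size, so they are equal. The real part of largest absolute value is $\beta_0\ell$ in the first set and $\beta\ell$ in the second. Thus $\beta=\beta_0$, which settles $r>0$.

For $r=0$, set $A=a_1$. The first row of the matrix in (2) then vanishes at $\beta_0$. The derivative of its determinant is therefore the determinant with rows

$$
-y_tO'(a_1+\beta_0y_t)\qquad\text{and}\qquad O(a_1+\beta_0y_t)-O(a_j+\beta_0y_t),\quad j=2,\dots,d.
$$

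The functions $O(a_1+\cdot)-O(a_j+\cdot)$, $j\ge2$, form a basis of $\mathcal E$. So the derivative vanishes identically only if $s\mapsto sO'(a_1+s)$ belongs to $\mathcal E$.

Take a nonzero $\lambda\in\Lambda$. In any element of $\mathcal E$, the coefficient of $e^{\lambda s}$ has degree at most $\deg p_\lambda$. In $sO'(a_1+s)$ it has degree $\deg p_\lambda+1$. This completes Step 1.

*Step 2: density.* For a bounded function $b$ with values in $\mathbb R^n$, put $L(\vartheta)=\int M(\vartheta,\xi)b(\xi)^\top d\mu$. If $b=M(\vartheta_0,\cdot)$, Step 1 shows that $L$ has rank at least $p+1$ at $\vartheta_0$, and hence near $\vartheta_0$. By compactness we can stack finitely many such $b$ so that the $(p+1)$th singular value of $L(\vartheta)$ is bounded away from zero on $\Theta$.

Fix a diffuse $g$. Call a vector $e$ in the unit ball of $\mathbb R^n$ *bad* if (8) fails for $g+e^\top b$. Take an $\eta$-net of $\Theta$ with $O(\eta^{-p})$ points. By the Lipschitz property, each bad $e$ satisfies

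$$
\Big|\int M(\vartheta,\xi)g(\xi)\,d\mu+L(\vartheta)e\Big|\le C\eta
$$

at some point $\vartheta$ of the net. For fixed $\vartheta$, this confines $p+1$ orthogonal coordinates of $e$ to intervals of length $O(\eta)$. The bad set thus has Lebesgue measure $O(\eta^{-p}\eta^{p+1})$ for every $\eta$, and so is null.

Choose an arbitrarily small $e$ that is not bad, and divide $g+e^\top b$ by its integral. The result is a diffuse density, arbitrarily close to $g$, that satisfies (8).

*Step 3: consequences of (ID).* If $P_{\gamma,G'}=P_{\gamma_0,G}$, then (3) applied to $(\gamma,G')$ gives $\mathbb Eh(\gamma)=0$. Hence $\gamma=\gamma_0$. The function $h$ and its first two derivatives in $\gamma$ are bounded, the root is unique and interior, and the Jacobian has rank $p$. Standard GMM theory (Hansen, 1982) shows that $\check\gamma$ is consistent, asymptotically linear and asymptotically normal. ∎

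### 7.4 Proof of Theorem 3

The density of $P$ is bounded away from zero and infinity. So $L^2(P)$ and $L^2(\nu_X\otimes\bar\nu^m)$ have equivalent norms.

(i) For the logit,

$$
\mathbb P(\mathcal R=R\mid\xi)=\prod_{t=1}^m(1-\pi_t)\,\exp\Big(|R|A+\gamma_0^\top\sum_{t\in R}v_t\Big).
$$

Since $V$ is bounded, any $\varphi\in L^2(P)$ can be written as $fe^{-\gamma_0^\top V}$ with $f\in L^2(P)$. Then

$$
\mathbb E[\varphi\mid\xi]=\prod_{t=1}^m(1-\pi_t)\sum_{k=0}^me^{kA}\sum_{|R|=k}f_R(X,Y_R).
$$

A polynomial in $e^a$ vanishes for almost every $a\in\mathcal A$ if and only if its coefficients vanish. By Fubini's theorem, $\varphi\in\mathcal H$ if and only if $f\in\mathcal F$.

Next, expand

$$
f_R(x,y_R)=\sum_{B\subset R}\ \sum_{j\in\{1,2,\dots\}^B}c_{R,B,j}(x)\prod_{t\in B}\phi_{j_t}(y_t).
$$

By orthonormality, $f\in\mathcal F$ if and only if $\sum_{R\supset B,\,|R|=k}c_{R,B,j}(x)=0$ a.e. for every $(k,B,j)$. A vector whose entries sum to zero is a linear combination of differences of coordinate vectors. Truncating the expansion, and approximating the coefficients of these differences by combinations of the $\chi_l$, shows that (5) has dense span in $\mathcal F$.

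(ii) Consider the paths $(\gamma_0+su,\ g(1+sb))$, with $b$ bounded and $\mathbb Eb(\xi)=0$. Their observed densities are smooth in $s$ and bounded below, so the paths are differentiable in quadratic mean. Their scores are $u^\top S_\gamma+\mathbb E[b(\xi)\mid X,W]$, where

$$
S_\gamma=V-\mathbb E\Big[\sum_t\pi_tv_t\ \Big|\ X,W\Big].
$$

Any other differentiable path of $G$ has an observed score of the form $\mathbb E[b(\xi)\mid X,W]$ with $b$ square integrable and of mean zero. It adds nothing to the closure of the nuisance scores.

A mean-zero $\varphi$ is orthogonal to all nuisance scores if and only if $\mathbb E[\varphi\,b(\xi)]=0$ for all such $b$. This says that $\varphi\in\mathcal H$. The efficient score is therefore the projection of $S_\gamma$ on $\mathcal H$ (van der Vaart, 1998, Sections 25.4–25.5). Finally, $\sum_t\pi_tv_t$ is a function of $\xi$, so $S_\gamma-V$ is orthogonal to $\mathcal H$. ∎

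### 7.5 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* The components of $h(\gamma_0)$ lie in $\mathcal H$. Differentiating $\int h(\gamma)\,dP_{\gamma,G}=0$ gives

$$
\mathbb E\nabla_\gamma h(\gamma_0)=-\mathbb E[h(\gamma_0)S_\gamma^\top]=-\mathbb E[h(\gamma_0)S_{\rm eff}^\top].
$$

The left side has rank $p$ by (ID), so $\mathcal I$ is nonsingular.

The remainder follows the usual argument for a growing number of moments (Donald, Imbens and Newey, 2003). The estimator is invariant to nonsingular linear transformations of $f^K$, so assume $\mathbb Ef^Kf^{K\top}$ is the identity. Then $K\le\zeta_K^2$. Put

$$
h_K=h_K(\gamma_0),\qquad D=\mathbb Eh_Kh_K^\top,\qquad B=-\mathbb Eh_KV^\top,\qquad H=D^{-1}B.
$$

Since $V$ is bounded, the operator norms of $D$, $D^{-1}$, $B$ and $H$ are bounded uniformly in $K$. The vector $-H^\top h_K$ is the projection of $V$ on the span of $h_K$. By Theorem 3 and Assumption 2.3,

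$$
-H^\top h_K\to S_{\rm eff}\ \text{ in }L^2(P),\qquad H^\top B\to\mathcal I. \tag{9}
$$

Let $\hat D_0=\mathbb E_Nh_Kh_K^\top$ and $\hat B(\gamma)=-\mathbb E_Nh_K(\gamma)V^\top$. Second moment calculations give

$$
\mathbb E\|\hat D_0-D\|^2\le\frac{CK\zeta_K^2}{N},\qquad \mathbb E\|(\hat D_0-D)H\|^2\le\frac{\mathbb E[\,|h_K|^2|H^\top h_K|^2]}{N}\le\frac{C\zeta_K^2}{N},
$$

$$
\mathbb E\|\hat B(\gamma_0)-B\|^2+\mathbb E|\mathbb E_Nh_K|^2\le\frac{CK}{N}.
$$

In particular, $\|\hat D_0\|$ and $\|\hat D_0^{-1}\|$ are $O_p(1)$.

We have $h_K(\gamma)=h_Ke^{-(\gamma-\gamma_0)^\top V}$. For $\gamma$ on the segment from $\gamma_0$ to $\check\gamma$, this and the Cauchy–Schwarz inequality give

$$
\|\hat D-\hat D_0\|\le C|\check\gamma-\gamma_0|\,\|\hat D_0\|,\qquad \|\hat B(\gamma)-\hat B(\gamma_0)\|\le C|\check\gamma-\gamma_0|\,\|\hat D_0\|^{1/2}.
$$

Both bounds are $O_p(N^{-1/2})$. With $\hat H=\hat D^{-1}\hat B$, it follows that

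$$
\hat H-H=\hat D^{-1}\{(\hat B-B)-(\hat D-D)H\}=O_p(\zeta_K/\sqrt N).
$$

Hence $\hat{\mathcal I}=\hat H^\top\hat B\to\mathcal I$ in probability, and

$$
\sqrt N(\hat H-H)^\top\mathbb E_Nh_K=O_p\big(\zeta_K\sqrt{K/N}\big)=o_p(1).
$$

Also, $\mathbb E_Nh_K(\check\gamma)=\mathbb E_Nh_K+\hat B(\check\gamma-\gamma_0)+O_p(1/N)$ in Euclidean norm. Substituting in Step II gives

$$
\sqrt N(\hat\gamma-\gamma_0)=-\hat{\mathcal I}^{-1}\sqrt N\,\mathbb E_N[H^\top h_K]+o_p(1).
$$

The vector $H^\top h_K+S_{\rm eff}$ has mean zero, and its variance tends to zero by (9). The expansion follows, and the central limit theorem gives the limit. ∎

*Proof of Proposition 1.* Write $\omega_t=\omega_t(\gamma_0)$ and $Z=e^{-A}$. Since $1-\pi_1=\pi_1Z\omega_1$ and $\pi_t(1+Z\omega_t)=1$,

$$
\mathbb E[\kappa_t(\gamma_0)\mid\xi]=\pi_t\pi_1\omega_1(1+Z\omega_t)=\pi_1\omega_1,\qquad t=2,3.
$$

This is a function of $(X,A,Y_1)$ that is bounded away from zero. The population moment at $(\alpha,\gamma_0)$ therefore equals

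$$
\mathbb E[\pi_1\omega_1(X_3-X_2)(X_3-X_2)^\top]\,(\alpha_0-\alpha),
$$

and the matrix is nonsingular. The sample equations are linear in $\alpha$, with bounded coefficients that are smooth in $\gamma$. Since $\check\gamma$ is asymptotically linear, a Taylor expansion in $\gamma$ and the central limit theorem finish the proof. ∎

### 7.6 Proofs of Theorems 5 and 6

In this subsection, constants do not depend on $m$, $N$, $\tau$ or $G$. Write $\bar U=m^{-1}\sum_tU(Y_t)$, $\omega_t=\omega_t(\gamma_0)$ and $\rho_t=1-T_t/\pi_t$.

**Lemma 2.** *Under Assumptions 2.1 and 5.1,*

$$
|\mathbb E[\psi(\gamma_0)-\bar U\mid\xi]|\le Ce^{-c\tau m},\qquad \mathbb E[\{\psi(\gamma_0)-\bar U\}^2\mid\xi]\le C\big(\tau+1/m+e^{-c\tau m}\big).
$$

*Moreover, $|\psi(\gamma)-\psi(\gamma_0)|\le L|\gamma-\gamma_0|$ on $\Gamma$, for a random variable $L$ with $\mathbb EL\le C$.*

*Proof.* Condition on $\xi$ and fix $t$. Let $\Lambda_l=\prod_{j<l,\,j\ne t}(1-\tau T_j\omega_j)$ for $l\le m+1$. The factors are independent, lie in $[0,1]$ and have means at most $1-c\tau$. Telescoping gives $1-\Lambda_{m+1}=\tau\sum_{l\ne t}T_l\omega_l\Lambda_l$. Since $\rho_l=(1-T_l)-ZT_l\omega_l$,

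$$
\hat Z_t(\gamma_0)-Z=\tau\sum_{l\ne t}\rho_l\Lambda_l-Z\Lambda_{m+1}.
$$

The first term is a sum of martingale differences. It has mean zero and variance at most $C\tau^2\sum_{k\ge0}(1-c\tau)^k\le C\tau$. The first two moments of $Z\Lambda_{m+1}$ are at most $C(1-c\tau)^{m-1}\le Ce^{-c\tau m}$. Now write

$$
\psi(\gamma_0)-\bar U=-\frac1m\sum_t\rho_tU(Y_t)+\frac1m\sum_tT_tU(Y_t)\,\omega_t\{\hat Z_t(\gamma_0)-Z\}.
$$

The first average has mean zero and variance at most $C/m$. In the second, $\hat Z_t(\gamma_0)$ is independent of $T_t$. This gives the bound on the mean, and Minkowski's inequality gives the bound on the second moment.

For the last claim, let $\underline\omega>0$ be a lower bound on all $\omega_j(\gamma)$, $\gamma\in\Gamma$. Each factor $1-\tau T_j\omega_j(\gamma)$ lies in $[0,1-\tau T_j\underline\omega]$ and has Lipschitz constant at most $C\tau$. A product of $k$ factors therefore has Lipschitz constant at most $C\tau\sum_j\prod_{i\ne j}(1-\tau T_i\underline\omega)$. The mean of this bound is at most $C\tau k(1-c\tau)^{k-1}$.

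It follows that the Lipschitz constant of $\hat Z_t$ has mean at most $C\tau^2\sum_kk(1-c\tau)^{k-1}\le C$. Similarly, $\mathbb E\sup_\gamma\hat Z_t(\gamma)\le\tau\sum_k(1-c\tau)^k\le C$. The claim follows from the definition of $\psi$. ∎

*Proof of Theorem 5.* (i) Take $\tau=1/\bar\omega$. The number $\mathbb E\psi(\gamma_0)$ is the same under $G$ and $G'$. By Lemma 2 it is within $Ce^{-cm}$ of both $\theta(G)$ and $\theta(G')$.

(ii) Polynomial moment problems also govern average effects in fully observed logit panels (Davezies, D'Haultfœuille and Laage, 2021). Here we use an orthogonal polynomial to build a perturbation that the data cannot detect.

Let $J=\{e^{-a}:a\in\mathcal A\}$. Let $P_m$ be the Legendre polynomial of degree $m$, transferred affinely to $J$ and normalized so that $\max_J|P_m|=1$, with positive leading coefficient. Put $\sigma(a)=e^{-a}P_m(e^{-a})$ and $s_k=\int\sigma(a)e^{-ka}\nu_A(da)$. The substitution $z=e^{-a}$ gives

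$$
s_k=0\quad(0\le k<m),\qquad s_m=\frac{|J|^{m+1}}{|\mathcal A|}\,\frac{(m!)^2}{(2m+1)!}\ge e^{-Cm}.
$$

Let $U_0=U-\int U\,d\nu$, and define

$$
b(x,a,y)=\sigma(a)\,\frac{U_0(y_1)}{\omega_1}\prod_{t=1}^m(1+e^{-a}\omega_t).
$$

Then $\|b\|_\infty\le e^{Cm}$. The product equals $1/\prod_t\pi_t$. At a record with response set $R$, we therefore have

$$
\mathcal K_{\gamma_0}b=s_{m-|R|}\int\frac{U_0(y_1)}{\omega_1}\prod_{t\notin R}\omega_t\,\nu(dy_t).
$$

If $R\ne\emptyset$, the first factor vanishes. If $R=\emptyset$, the integral contains the factor $\int U_0\,d\nu=0$. So $\mathcal K_{\gamma_0}b=0$, and consequently $\int b\,d\mu=0$.

When $b$ is integrated over $a$, only the highest power of $e^{-a}$ survives:

$$
\int b\,d\nu_A=s_m\,U_0(y_1)\prod_{t\ge2}\omega_t.
$$

Hence $\int U(y_t)\,b\,d\mu=0$ for $t\ge2$, and

$$
\int\bar U\,b\,d\mu=\frac{s_m}{m}\int U_0^2\,d\nu\int\prod_{t\ge2}\Big(\int\omega_t\,d\nu\Big)d\nu_X\ \ge\ e^{-Cm}.
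$$

The densities $g_\pm=g\pm c_0^m\,b/(2\|b\|_\infty)$ have the required properties. ∎

*Proof of Theorem 6.* Given $\xi$, the block moments in $\bar h(\gamma_0)$ are independent, bounded and of mean zero. So $|\mathbb E_N\bar h(\gamma_0)|=O_p((Nm)^{-1/2})$.

The first two derivatives of $\bar h$ are uniformly bounded on the convex hull of $\Gamma$. A finite net and Chebyshev's inequality give $\sup_\gamma\|(\mathbb E_N-\mathbb E)\nabla_\gamma\bar h(\gamma)\|=o_p(1)$ on that hull. By Assumption 5.2, uniformly on $\Gamma$,

$$
|\mathbb E_N\bar h(\gamma)|\ge\{c-o_p(1)\}|\gamma-\gamma_0|-|\mathbb E_N\bar h(\gamma_0)|.
$$

Since $|\mathbb E_N\bar h(\tilde\gamma)|\le|\mathbb E_N\bar h(\gamma_0)|$, we obtain $\tilde\gamma-\gamma_0=O_p((Nm)^{-1/2})$.

By the last part of Lemma 2 and Markov's inequality,

$$
\hat\theta-\mathbb E_N\psi(\gamma_0)=O_p((Nm)^{-1/2}).
$$

By the first part and independence across units,

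$$
\mathbb E\{\mathbb E_N\psi(\gamma_0)-\bar\theta\}^2\le Ce^{-2c\tau m}+\frac{C(\tau+1/m+e^{-c\tau m})}{N}.
$$

These two bounds give the stated rate, after reducing $c$. Part (i) follows because $\bar\theta-\theta_0=O_p(N^{-1/2})$. In part (ii), $\tau\to0$, $m\to\infty$ and $\tau m/\log N\to\infty$, so the rate is $o(N^{-1/2})$. ∎
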